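\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}

\def\R{{\mathbb R}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cU{{\mathcal U}}
\def\ux{{\underline{x}}}
\def\uy{{\underline{y}}}
\def\uZ{{\underline{\theta}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Non-vanishing gradients along gradient descent orbits in DL]
{On non-vanishing of the gradient along gradient descent orbits in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\cL^2$ cost of a Deep Learning (DL) network converges along every orbit of the gradient flow. We show that its gradient can nevertheless be unbounded, and determine how large it can be. For $L$ hidden layers and an activation with bounded, Lipschitz continuous derivative, the gradient at time $s$ is $o(s^{(2L-1)/4})$. It tends to zero if the cost is within $o(s^{-(2L-1)/(2L+1)})$ of its limit. Both statements are optimal for every $L$. For $L=1$, optimality is witnessed by a single neuron with a smoothed ReLU activation, for an open set of training data and initial data. Unbounded gradients occur even for a convex $C^\infty$ smoothing.
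\end{abstract}

\maketitle

\section{Introduction and Main Results}

We study whether the gradient descent flow of a Deep Learning (DL) network becomes stationary at large times. For background on the long time behavior of this flow, and on orbits which escape to infinity, we refer to \cite{DJK,GJL,JR,KGDJ,flat}. Chen and Mu\~noz Ewald \cite[Section 1.2]{CM} infer from the convergence of the cost that its gradient tends to zero along every orbit, and then analyze the stationary points. For bounded orbits, this inference is justified by Barbalat's lemma \cite{Bar}. Here, we show that it fails for the smoothed ReLU networks considered in \cite{CM}, on an open set of training data, and we find the optimal statement that can replace it at each depth (Theorems \ref{thm-upper}, \ref{thm-sharp} and \ref{thm-convex}). The same orbits show how far the hypotheses of \cite[Theorems 1.3 and 1.5]{CM} can be relaxed (Corollary \ref{cor-CM}).

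The training data consist of inputs $x_j^{(0)}\in\R^M$ and outputs $y_j\in\R^Q$, for $N$ values of $j$. A network with $L\geq1$ hidden layers is given by
\begin{equation}\label{eq-net}
z_j^{(\ell)}=W_\ell x_j^{(\ell-1)}+b_\ell\quad(1\leq\ell\leq L+1),\qquad
x_j^{(\ell)}=\sigma(z_j^{(\ell)})\quad(1\leq \ell\leq L),
\end{equation}
where $\sigma$ acts component-wise. The vector $\uZ\in\R^K$ collects the weights and biases, all of which are trained. We write $x_j[\uZ]=z_j^{(L+1)}$, stack these vectors into $\ux[\uZ]\in\R^{QN}$, and denote the Jacobi matrix of $\ux[\,\cdot\,]$ by $D[\uZ]$. The $\cL^2$ cost is
\begin{equation}
\cC=\frac1{2N}\sum_j|x_j[\uZ]-y_j|^2=\frac1{2N}|\ux[\uZ]-\uy|^2 .
\end{equation}

We call $\sigma$ \emph{admissible} if $\sigma'$ is bounded and Lipschitz continuous. An \emph{$\epsilon$-smoothing of ReLU}, for $0<\epsilon\leq1$, is a nondecreasing admissible function equal to $z_+=\max\{0,z\}$ for $|z|\geq\epsilon$. These are the activations used in the proof of \cite[Theorem 1.6]{CM}. We write $f\lesssim g$ if $f$ is at most a constant multiple of $g$, and $f\asymp g$ if also $g\lesssim f$.

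\subsection{Comparison model.}
The following heuristic explains our examples; it is not used in the proofs. For $a,z>0$, consider the cost
\begin{equation}
(\sqrt a\,z-1)^2+m(-\log z),
\end{equation}
where $m$ decreases to zero. Under the gradient flow, $a$ drifts slowly to infinity, and $z$ is held near $a^{-1/2}$ by a spring of stiffness $a$. Suppose that $m$ has a step of height $\mu$ whose width is a small multiple of $\sqrt\mu$. On this step, the spring cannot hold $z$, which slips with a speed of order $\sqrt{a\mu}$. This is the stick-slip mechanism of Prandtl's model of friction \cite{Pra}. The heights of successive steps are summable, but $a\mu$ can still be unbounded.

\subsection{Gradient descent flow.}
Let $\uZ(s)$ solve $\partial_s\uZ=-\nabla_\uZ\cC$, and let $\cC(s)$ be the cost along this orbit. We put
\begin{equation}
G(s)=|\nabla_\uZ\cC[\ux[\uZ(s)]]|,\qquad
\cC_*=\lim_{s\to\infty}\cC(s),\qquad E(s)=\cC(s)-\cC_* .
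\end{equation}
Since $\partial_s\cC=-G^2$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq-length}
|\uZ(s)-\uZ(s')|^2\leq(s-s')\,(\cC(s')-\cC(s)),\qquad s'\leq s .
\end{equation}
In particular, orbits exist for all $s\geq0$, and $|\uZ(s)|=O(\sqrt s)$. For $0<\alpha<1$, we define
\begin{equation}
\gamma(\alpha)=\frac{2L-1}4-\frac{2L+1}4\,\alpha .
\end{equation}

\begin{theorem}\label{thm-upper}
Let $\sigma$ be admissible. For arbitrary widths and training data, every orbit has the following properties as $s\to\infty$.
\begin{itemize}
\item[(i)] $G(s)=o(s^{(2L-1)/4})$.
\item[(ii)] If $E(s)=O(s^{-\alpha})$ with $0<\alpha<1$, then $G(s)=O(s^{\gamma(\alpha)})$. The same holds with $o$ in place of both $O$'s.
\end{itemize}
In particular, $G(s)\to0$ whenever $E(s)=o(s^{-(2L-1)/(2L+1)})$.
\end{theorem}

\begin{proof}
We use the standard fact that only the negative part of the Hessian can increase the slope along a gradient flow; compare \cite[Section 2.4]{AGS}.

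On the ball $|\uZ|\leq R$, $R\geq1$, induction on $\ell$ in \eqref{eq-net} gives $|z_j^{(\ell)}|\lesssim R^\ell$ and $|\nabla_\uZ z_j^{(\ell)}|\lesssim R^{\ell-1}$. The Lipschitz constants $\Lambda_\ell$ of $\nabla_\uZ z_j^{(\ell)}$ on this ball satisfy $\Lambda_1=0$ and
\[
\Lambda_{\ell+1}\lesssim R^{\ell-1}+R\,(R^{\ell-1})^2+R\Lambda_\ell .
\]
Hence, $D$ has Lipschitz constant $O(R^{2L-1})$ there.

Along the orbit, $g=\nabla_\uZ\cC=\frac1ND^T(\ux-\uy)$ is locally Lipschitz in $s$, and $|\ux-\uy|$ is bounded. With $R(s)=1+\sup_{s'\leq s}|\uZ(s')|$, we obtain for almost every $s$ that
\[
\partial_sG^2=\frac2N\Big(\big\langle(\partial_sD)g,\ux-\uy\big\rangle-|Dg|^2\Big)\lesssim R(s)^{2L-1}G^2 .
\]
There is a time $s'\in[s/2,s]$ with $G(s')^2\leq\frac2sE(s/2)$. Integration from $s'$ to $s$ yields
\begin{equation}\label{eq-upper}
G(s)^2\lesssim R(s)^{2L-1}E(s/2),\qquad s\geq1 .
\end{equation}
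Now (i) follows from $R(s)=O(\sqrt s)$ and $E(s)\to0$. If $E(s)=O(s^{-\alpha})$, then applying \eqref{eq-length} on dyadic time intervals gives
\begin{equation}\label{eq-R}
R(s)=O(s^{(1-\alpha)/2}) .
\end{equation}
Inserting this into \eqref{eq-upper} proves (ii).
\end{proof}

\subsection{Orbits with non-vanishing gradient}
The networks constructed below have a scalar output, and one neuron in each hidden layer.

\subsubsection{The case of arbitrary depth}
Our main result states that neither part of Theorem \ref{thm-upper} can be improved.

\begin{theorem}\label{thm-sharp}
Let $L\geq1$. Given either a positive function $\eta$ with $\eta(s)\to0$, or a number $\alpha\in(0,1)$, there exist an admissible $\sigma$, a network with $L$ hidden layers, training data with $y_j\in\{0,1\}$, and a nonempty open set of initial data whose orbits satisfy, respectively,
\begin{itemize}
\item[(i)] $\displaystyle\limsup_{s\to\infty}\frac{G(s)}{\eta(s)\,s^{(2L-1)/4}}=\infty$,
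\item[(ii)] $E(s)=O(s^{-\alpha})$ and $\displaystyle\limsup_{s\to\infty}s^{-\gamma(\alpha)}G(s)>0$.
\end{itemize}
For $L=1$, one can take $M=1$, $K=4$, any $N\geq4$, and an $\epsilon$-smoothing of ReLU with any prescribed $\epsilon$. In this case, the conclusion holds for all training data in an open neighborhood of the given data, with the same $\sigma$ and the same initial data.
\end{theorem}

\begin{proof}
\emph{Step 1: The training data.} Let
\[
(X_1,\dots,X_4)=\big(-1,\,2,\,3,\,\sqrt{2/3}\,\big),\qquad(y_1,\dots,y_4)=(0,0,1,0),
\]
and append any number of copies of $(X_4,y_4)$. For $L=1$, the inputs are the numbers $X_j$. For $L\geq2$, they are the points $(X_j,0)\in\R^2$, and we add a sample with index $j=0$, input $(0,1)$, and output $y_0=1$. This sample will force the hidden weights to grow. In both cases, $N$ is the total number of samples.

Let $v=(p,q,c)$ if $L=1$, and $v=(p,q,c,\lambda)$ if $L\geq2$. Everything involving $\lambda$ or the index $0$ is to be omitted when $L=1$. With $\xi_j=pX_j+q$, we define
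\[
F_0=\lambda,\qquad F_1=c-(1+\mu)\xi_1^2,\qquad F_j=c+\xi_j^2\quad(j\geq2),
\]
and $\Phi(v,\mu)=\frac1{2N}\sum_j(F_j-y_j)^2$. Let $v_*$ be the point $p=10^{-1/2}$, $q=0$, $c=-\frac1{15}$, $\lambda=1$. At $(v_*,0)$, the residuals $r_j=F_j-y_j$ are $(r_1,r_2,r_3)=(-\frac16,\frac13,-\frac16)$, and all others vanish. Thus,
\[
\sum r_j=\sum r_j|X_j|=\sum r_jX_j|X_j|=0,
\]
so that $v_*$ is a critical point of $\Phi(\cdot,0)$. The Hessian of $N\Phi(\cdot,0)$ at $v_*$ is the quadratic form
\[
\sum(dF_j)^2+2\sum r_j\,{\rm sgn}(X_j)\,(X_jdp+dq)^2=\sum(dF_j)^2+\tfrac23(dq)^2 .
\]
It is positive definite, because $X_2,X_3,X_4$ are distinct, so that $dF_2,dF_3,dF_4$ are linearly independent. Moreover, $\partial_\mu\Phi(v_*,0)=-r_1\xi_1^2/N>0$.

We can therefore fix a closed ball $\cB$ about $v_*$ and $\mu_0>0$ with the following properties. On $\cB\times[0,\mu_0]$, the function $\Phi$ is uniformly strongly convex in $v$, none of the $\xi_j$ or $\lambda-c$ vanishes, $\log|\xi_1|$ varies by less than $\frac14$, and
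\begin{equation}\label{eq-Phi}
\begin{gathered}
\partial_\mu\Phi\asymp1,\qquad \Phi-\Phi_*\asymp|v-v_*|^2+\mu,\\
\Phi-\Phi_{\min}(\mu)\lesssim|\nabla_v\Phi|^2\lesssim\Phi-\Phi_* .
\end{gathered}
\end{equation}
Here, $\Phi_*=\Phi(v_*,0)>0$, and $\Phi_{\min}(\mu)=\min_\cB\Phi(\cdot,\mu)$ is increasing in $\mu$.

\medskip
\emph{Step 2: The activation.} Fix $\varrho\in(0,1)$, and a sequence with $\tau_1\geq1$ and $\tau_{n+1}\geq\tau_n+1$. Let $B\geq2$ be a constant, to be chosen in Step 5. The implied constants in \eqref{eq-m}--\eqref{eq-time} do not depend on $B$, nor on the index $n_0$ introduced below. With $\chi(t)=\min\{1,(1-t)_+\}$, we define $m$ on $[0,\infty)$ by $m(\infty)=0$ and
\[
-m'(\tau)=\sum_{n\geq1}\Big[\varrho^n\big(e^{\tau-\tau_n}+e^{-\tau}\big)\chi(\tau-\tau_n)+\big(B\varrho^{n/2}-B^2|\tau-\tau_n|\big)_+\Big].
\]
Then, $m'$ is negative, bounded and Lipschitz continuous. The $n$-th term vanishes for $\tau\geq\tau_n+1$, and its integral is at most $5\varrho^n$. Hence,
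\begin{equation}\label{eq-m}
\begin{aligned}
m(\tau)&\lesssim\varrho^n&&\text{for }\tau\geq\tau_n-1,\\
|m'(\tau)|&\geq\varrho^n(e^{\tau-\tau_n}+e^{-\tau})&&\text{for }\tau\leq\tau_n,\\
|m'(\tau_n)|&\geq B\varrho^{n/2}.
\end{aligned}
\end{equation}
For $\zeta$ in a small interval about $0$, we set
\begin{equation}\label{eq-sigma}
\sigma(z_*+\zeta)=\sigma_*+
\begin{cases}
\zeta^2,&\zeta\geq0,\\
-\zeta^2\big(1+m(-\log|\zeta|)\big),&\zeta<0 .
\end{cases}
\end{equation}
For $\zeta<0$, the derivative equals $|\zeta|(2+2m-m')$. Thus, $\sigma'$ is nonnegative and Lipschitz continuous on this interval.

For $L=1$, we take $z_*=0$ and $\sigma_*=\epsilon/2$, and extend $\sigma$ to an $\epsilon$-smoothing of ReLU. For $L\geq2$, we take $z_*=-2$ and $\sigma_*=0$, and extend $\sigma$ to an admissible function with
\[
\sigma(z)=z\quad(z\geq-1),\qquad\sigma(z)=|z|^{-1/L}\quad(z\leq-3).
\]

\medskip
\emph{Step 3: Coordinates.} Let $a=W_{L+1}$. For $L=1$, let $w=W_1$ and $P=1$. For $L\geq2$, let $(w,w_0)=W_1$ and $P=W_2\cdots W_L$. We put $\beta=\sum_{\ell=1}^LW_L\cdots W_{\ell+1}b_\ell$. Keeping $W_\ell,b_\ell$ with $2\leq\ell\leq L$ as coordinates, we replace $(a,b_{L+1},w,b_1,w_0)$ by $(v,\tau)$ through
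\begin{equation}\label{eq-coord}
\begin{gathered}
a=\xi_1^2e^{2\tau},\qquad b_{L+1}=c-a\sigma_*,\qquad Pw=\frac p{\sqrt a},\qquad\beta=z_*+\frac q{\sqrt a},\\
Pw_0+\beta=-\Big(\frac a{\lambda-c}\Big)^L .
\end{gathered}
\end{equation}
Let $\cU$ be the set of parameters with $v\in\cB$ and $\tau\geq\tau_-$, where $\tau_-$ is a sufficiently large constant. For $L\geq2$, we also require in the definition of $\cU$ that $w_0,W_2,\dots,W_{L-1}>0>W_L$, and that
\[
|w|,|b_1|\leq1,\qquad|b_\ell|\leq a^{3/4}\quad(2\leq\ell\leq L),\qquad|I_\ell|\leq1\quad(1\leq\ell<L),
\]
where $I_\ell=W_{\ell+1}^2-|W_\ell|^2-b_\ell^2$.

Suppose that $L\geq2$. On $\cU$, the squares of the $L$ numbers $w_0,W_2,\dots,W_L$ agree up to $O(a^{3/2})$, and $|Pw_0|\asymp a^L$. Therefore,
\begin{equation}\label{eq-W}
w_0\asymp|W_2|\asymp\dots\asymp|W_L|\asymp a,\qquad|P|\asymp a^{L-1}.
\end{equation}
Replace $\sigma$ by the identity in the layers $\ell<L$ for a moment. Then, $z^{(L)}=O(1)$ for the inputs $(X_j,0)$ and $(0,0)$. Solving $z^{(\ell-1)}=(z^{(\ell)}-b_\ell)/W_\ell$ backwards, we get $z^{(\ell)}=O(a^{-1/4})$ for these inputs and all $\ell<L$. In particular, $w,b_1=O(a^{-1/4})$, and $z_0^{(\ell)}=w_0W_2\cdots W_\ell+O(a^{-1/4})>0$. All these values exceed $-1$, so the replacement has no effect.

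For every $L\geq1$, it follows that $z_j^{(L)}=z_*+\xi_j/\sqrt a$ for $j\geq1$, and that $z_1^{(L)}=z_*-e^{-\tau}$. By \eqref{eq-sigma} and \eqref{eq-coord}, we have on $\cU$ that
\[
x_j[\uZ]=F_j(v,m(\tau))\quad\text{for all }j,\qquad\cC=\Phi(v,m(\tau)).
\]
The derivatives of $\uZ$ with respect to $(v,\tau)$ are $O(a)$, by \eqref{eq-coord} and \eqref{eq-W}. Hence,
\begin{equation}\label{eq-slow}
|\nabla_v\Phi|+|m'(\tau)|\lesssim aG .
\end{equation}
On the other hand, varying $w$ while all other weights and biases are fixed changes only $p$ and $\tau=\frac12\log a-\log|\xi_1|$. This gives
\begin{equation}\label{eq-fast}
G\geq|\partial_w\cC|=\sqrt a\,|P|\,\Big|\partial_p\Phi-\frac{X_1}{\xi_1}\,m'(\tau)\,\partial_\mu\Phi\Big| .
\end{equation}

\medskip
\emph{Step 4: The orbits.} For a large $n_0$, we take the initial data in the interior of $\cU$ with
\[
\tau_{n_0}<\tau<\tau_{n_0}+1,\qquad|v-v_*|<\varrho^{n_0/2},\qquad|b_\ell|<1\quad(2\leq\ell\leq L).
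\]
This open set is nonempty. For $L\geq2$, one may choose $b_2=\dots=b_L=0$ and $|W_2|=\dots=|W_L|=w_0$, with $w_0$ determined by \eqref{eq-coord}. Let $s_{n_0}=0$, and for $n>n_0$, let $s_n$ be the first time at which $\tau=\tau_n$. We write $\widetilde E=\cC-\Phi_*$, so that $\widetilde E(0)\lesssim\varrho^{n_0}$. We first argue up to the time at which the orbit reaches the boundary of $\cU$.

Suppose that during a time interval $J$, the coordinate $\tau$ stays in $[t-1,t]$, and passes from one endpoint to the other. We claim that
\begin{equation}\label{eq-cross}
\cC<\Phi_{\min}(m(t-1))\qquad\text{at the end of }J .
\end{equation}
Otherwise, $Z=\cC-\Phi_{\min}(m(t-1))$ is nonnegative on $J$. It is strictly decreasing, because $G>0$ by \eqref{eq-slow}. Since $m(\tau)\leq m(t-1)$, we get $\sqrt Z\lesssim aG$ from \eqref{eq-Phi} and \eqref{eq-slow}. As $\log a$ changes by at least $1$ on $J$,
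\[
1\leq\int_J\frac Ga\,ds=\int_J\frac{-\partial_sZ}{aG}\,ds\lesssim\int_J\frac{-\partial_sZ}{\sqrt Z}\,ds\lesssim\sqrt{\widetilde E(0)} .
\]
This is false for large $n_0$, which proves \eqref{eq-cross}.

At $\tau=t-1$, the inequality \eqref{eq-cross} cannot hold. So $\tau$ never crosses a unit interval backwards. Applying \eqref{eq-cross} with $t=\tau_n$, and using \eqref{eq-Phi} and \eqref{eq-m}, we obtain
\begin{equation}\label{eq-En}
\tau(s')<\tau(s)+1\quad(s'\leq s),\qquad\widetilde E(s_n)\lesssim\varrho^n .
\end{equation}
For $n\leq n_0+1$, the second bound already follows from $\widetilde E(0)\lesssim\varrho^{n_0}$.

Next, we show that the orbit never reaches the boundary of $\cU$. By \eqref{eq-Phi}, $v$ stays in the interior of $\cB$, and by \eqref{eq-En}, $\tau>\tau_{n_0}-1>\tau_-$. This settles the case $L=1$.

For $L\geq2$, the conditions on the signs and on $w,b_1$ hold strictly, by Step 3. For $\ell<L$, the cost is invariant under $(W_\ell,b_\ell,W_{\ell+1})\mapsto(tW_\ell,tb_\ell,W_{\ell+1}/t)$ with $t$ near $1$. Differentiating at $t=1$ shows that $I_\ell$ is conserved; this is the balancedness law of \cite{DHL}. It remains to bound $b_\ell$ for $2\leq\ell\leq L$. By \eqref{eq-W} and \eqref{eq-slow},
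\[
|\partial_sb_\ell|=\frac{|\partial_{b_1}\cC|}{|W_2\cdots W_\ell|}\lesssim\frac Ga\lesssim\frac{G^2}{|m'(\tau)|}.
\]
On $[s_{n-1},s_n]$, we have $|m'(\tau)|\geq\varrho^ne^{-\tau}$. By \eqref{eq-En}, the variation of $b_\ell$ on $[s_{n-1},s_n]\cap[0,s]$ is therefore $O(e^{\tau(s)})$. At most $\tau(s)+1$ of these intervals are nonempty, so
\[
|b_\ell(s)|\lesssim\tau(s)e^{\tau(s)}\lesssim\sqrt a\,\log a .
\]
For large $n_0$, this gives $|b_\ell|<a^{3/4}$. Thus, the orbit stays in the interior of $\cU$.

Let $R_n=e^{2\tau_n}$. Before the time $s_n$, \eqref{eq-m} and \eqref{eq-slow} imply that $G\gtrsim\varrho^n/R_n$. Together with \eqref{eq-En}, this shows that $s_n$ is finite, with $s_n-s_{n-1}\lesssim R_n^2\varrho^{-n}$. Summing over $n$,
\begin{equation}\label{eq-time}
s_n\lesssim R_n^2\varrho^{-n}.
\end{equation}
In particular, \eqref{eq-En} gives $\cC_*=\Phi_*$ and $\widetilde E=E$.

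\medskip
\emph{Step 5: The gradient at the times $s_n$.} At the time $s_n$, we have $a\asymp R_n$ and $|m'(\tau)|\geq B\varrho^{n/2}$. By \eqref{eq-Phi} and \eqref{eq-En}, we also have $|\partial_p\Phi|\lesssim\varrho^{n/2}$, with a constant independent of $B$. We fix $B$ so large that the second term in \eqref{eq-fast} is at least twice as large as the first in absolute value, and obtain
\begin{equation}\label{eq-burst}
G(s_n)\gtrsim R_n^{L-1/2}\varrho^{n/2}.
\end{equation}

To prove (i), we take $\varrho=\frac12$, and choose $\tau_n$ so large that $\eta\leq4^{-nL}$ on $[R_n,\infty)$. Since $R_n\lesssim|\uZ(s_n)|\lesssim1+\sqrt{s_n}$, we have $s_n\geq R_n$ for large $n$. By \eqref{eq-time} and \eqref{eq-burst},
\[
G(s_n)\gtrsim2^{-nL}s_n^{(2L-1)/4}\geq2^{nL}\eta(s_n)\,s_n^{(2L-1)/4}.
\]

To prove (ii), we take $\tau_n=n$ and $\varrho=e^{-4\alpha/(1-\alpha)}$. With $S_n=R_n^2\varrho^{-n}$, we have $\varrho^n=S_n^{-\alpha}$ and $R_n=S_n^{(1-\alpha)/2}$. For $s\in[s_{n-1},s_n]$, \eqref{eq-En} and \eqref{eq-time} give $E(s)\lesssim S_n^{-\alpha}\lesssim s^{-\alpha}$. Then, \eqref{eq-R} yields $R_n\lesssim s_n^{(1-\alpha)/2}$, so that $s_n\asymp S_n$ for large $n$. Now \eqref{eq-burst} reads $G(s_n)\gtrsim s_n^{\gamma(\alpha)}$.

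Finally, let $L=1$. The nondegenerate minimum $v_*$ depends continuously on the training data, and the properties listed in Step 1 hold uniformly in a neighborhood of the given data. Hence, $B$, $\sigma$ and $n_0$ can be chosen uniformly. After shrinking this neighborhood, one ball of initial data satisfies the conditions of Step 4 for all data in it.
\end{proof}

\subsubsection{The case of a convex and infinitely smooth activation}
The function \eqref{eq-sigma} is neither convex nor twice differentiable. Unbounded gradients do not depend on either feature.

\begin{theorem}\label{thm-convex}
Let $L=M=Q=1$, $K=4$, and $N\geq5$. For every $\epsilon\in(0,1]$, there exist a convex $C^\infty$ $\epsilon$-smoothing of ReLU, and nonempty open sets of training data and of initial data, for which
\[
\limsup_{s\to\infty}\frac{G(s)}{\log s}>0 .
\]
\end{theorem}

\begin{proof}
Take inputs $X_1<\dots<X_N$, and let $d_j=X_j-X_1$. By Rolle's theorem, the functions $1,e^d,de^d,d^2e^d$ are linearly independent on $\{d_2,\dots,d_5\}$. Hence, there are arbitrarily small $r\in\R^N$ with
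\begin{equation}\label{eq-r}
\sum r_j=\sum r_je^{d_j}=\sum r_jd_je^{d_j}=0,\qquad\sum r_jd_j^2e^{d_j}<0,\qquad r_1<0 .
\end{equation}
We set $y_j=e^{d_j}-r_j$.

Let $\rho$ be smooth and convex, with $\rho=0$ on $(-\infty,0]$ and $\rho'=1$ on $[1,\infty)$. Let $\chi\geq0$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $T_n=2^n$ and a small $\delta>0$, we now define
\[
m(t)=\delta\sum_{n\geq1}T_n^{-6}\,\rho\big(T_n^4(t-T_n)\big)\,\chi(t-T_n).
\]
Then, $|m|+|m'|+(-m'')_+\lesssim\delta t^{-2}$, and each derivative of $m$ grows at most polynomially. With $z_*=-\epsilon/2$, we put $\sigma=0$ on $(-\infty,z_*]$, and
\[
\sigma(z_*+t^{-2})=e^{-t}(1+m(t))\qquad\text{for large }t .
\]
This function is $C^\infty$ near $z_*$, and $\sigma''=\frac14t^6e^{-t}(1+m''+O(1/t))>0$. We continue $\sigma''$ to a smooth probability density with mean zero and support in $(-\epsilon,\epsilon)$. This defines a convex $C^\infty$ $\epsilon$-smoothing of ReLU.

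We introduce coordinates $u$ and $v=(v_1,k,c)$ by
\[
W_2=e^u,\qquad b_2=c,\qquad t=u+v_1,\qquad W_1X_1+b_1=z_*+t^{-2},\qquad W_1=2kt^{-3}.
\]
For bounded $v$ and large $u$, the outputs are $x_j=c+(1+m(t_j))e^{u-t_j}$, where
\[
t_j=t\,(1+2kd_j/t)^{-1/2}=t-kd_j+\tfrac32k^2d_j^2/t+O(t^{-2}).
\]
Let $\Psi(v,u)$ be the cost with $m$ replaced by $0$. It is a smooth function of $(v,1/u)$ up to $1/u=0$. For small $r$, \eqref{eq-r} shows that $v_*=(0,1,0)$ is a nondegenerate minimum of $\Psi(\cdot,\infty)$, and that the derivative with respect to $1/u$ there is $-\frac3{2N}\sum r_jd_j^2e^{d_j}>0$.

We restrict $v$ to a small ball about $v_*$, of radius at most $\frac14$, and $u$ to large values. Then, $\Psi$ is uniformly strongly convex in $v$, $y_1-x_1\asymp1$, and $t-t_j\asymp1$ for $j\geq2$. For $\delta$ small enough,
\[
\cC-\Psi(v_*,\infty)\asymp|v-v_*|^2+1/u,\qquad-\partial_u\cC\asymp-\partial_u\Psi\asymp u^{-2}.
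\]
These properties persist under small changes of the data, with $v_*$ varying continuously. The first estimate confines to this region every orbit that starts with $|v-v_*|$ and $1/u$ sufficiently small. The second gives $G\gtrsim u^{-2}e^{-u}$. Thus, for all large $n$, there is a first time $s_n$ with $t=T_n+T_n^{-4}$, and $\log s_n\lesssim T_n$. It remains to prove that $G(s_n)\gtrsim T_n$.

Let $\bar v(u)$ be the minimizer of $\Psi(\cdot,u)$, let $\Psi_{\min}(u)$ be the minimum, and put $\Delta=v-\bar v(u)$. The function $\Psi_{\min}$ is decreasing, and both $\Psi_{\min}'$ and $\bar v'$ are $O(u^{-2})$. We fix a large $n$, write $T=T_n$, and define $U$ by $U+\bar v_1(U)=T$.

Consider times $s\leq s_n$ with $u\geq T-1$. At such times, $t_2,\dots,t_N$ lie outside the support of $m$, while $0\leq m(t)\leq T^{-6}$ and $m'(t)\geq0$. Hence,
\begin{equation}\label{eq-pert}
\cC=\Psi+O(T^{-6}),\qquad\nabla_v\cC=\nabla_v\Psi-\kappa\,m'(t)\,(1,0,0)+O(T^{-6}),
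\end{equation}
where $\kappa=(y_1-x_1)e^{-v_1}/N\asymp1$. Whenever $u$ traverses an interval of length $T^{-4}$ in this range, we have $\int G\,ds\gtrsim e^TT^{-4}$ and $\int G^2ds\lesssim1$. So $G\lesssim T^4e^{-T}$ at some time during the passage; we call such a time \emph{quiet}. Since $|\nabla_v\cC|\lesssim G$, strong convexity and \eqref{eq-pert} give, at a quiet time,
\[
|\Delta|^2\lesssim\Delta\cdot\nabla_v\Psi=\kappa\,m'(t)\Delta_1+O(T^{-6})|\Delta| .
\]
Therefore,
\begin{equation}\label{eq-quiet}
|\Delta|\lesssim T^{-6}\quad\text{at every quiet time with $t\leq T$ or $\Delta_1\leq0$.}
\end{equation}

It follows that $u(s_n)\leq U+4T^{-4}$. Otherwise, there would be a quiet time before $s_n$ with $u\geq U+3T^{-4}$. At that time, \eqref{eq-quiet} would give $t=u+\bar v_1(u)+\Delta_1\geq T+2T^{-4}$, contrary to the definition of $s_n$.

Next, let $s^\circ<s_n$ be the first time with $t=T$, and let $u^\circ=u(s^\circ)$. There is a quiet time $s\leq s^\circ$ with $u\in[u^\circ-T^{-4},u^\circ]$. By \eqref{eq-quiet} and the monotonicity of the cost,
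\[
\cC(s^\circ)\leq\Psi_{\min}(u^\circ)+O(T^{-6}).
\]
This implies $|\Delta(s^\circ)|\lesssim T^{-3}$, and hence $u^\circ=U+O(T^{-3})$. Combining these bounds,
\[
\cC(s_n)\leq\cC(s^\circ)\leq\Psi_{\min}(U)+O(T^{-5})\leq\Psi_{\min}(u(s_n))+O(T^{-5}),
\]
so that $|\Delta(s_n)|\lesssim T^{-5/2}$. At the time $s_n$, we have $m'(t)=\delta T^{-2}$, and \eqref{eq-pert} yields
\[
\partial_{v_1}\cC=-\kappa\delta T^{-2}+O(T^{-5/2}).
\]
Since $|\partial\uZ/\partial v_1|\lesssim T^{-3}$, we conclude that $G(s_n)\gtrsim T$.
\end{proof}

\begin{remark}
In \cite{CM}, the output dimension $Q\leq M$ equals the number of labels. Our examples take this form if inputs and outputs are padded with zeros, and the additional weights and biases are initialized at zero. Their gradients then vanish for all times, so that the orbit and $G(s)$ are unchanged.
\end{remark}

\subsubsection{Comparison with the results in \cite{CM} and \cite{KGDJ}}
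According to \cite[Theorem 1.3]{CM}, the cost tends to zero if $DD^T$ is eventually bounded below by a positive constant along the orbit. The proof given there applies equally if $DD^T\geq c/s$ with $c>0$, because $1/s$ is not integrable at infinity. According to \cite[Theorem 1.5]{CM}, one has $\cP\nabla_\ux\cC=0$ at the stationary points of an underparametrized network, where $\cP$ is the orthogonal projector onto the range of $DD^T$. The exponent in $c/s$ is optimal, and the second statement does not pass to the limit along orbits.

\begin{corollary}\label{cor-CM}
Let $0<\alpha<1$, and consider the orbits of Theorem \ref{thm-sharp}(ii) for $L=1$.
\begin{itemize}
\item[(i)] If $N=4$, so that $K=QN$, then $DD^T\gtrsim s^{-1-\alpha}$ for large $s$, but $\cC_*>0$.
\item[(ii)] If $N\geq5$, so that $K<QN$, then $\ux[\uZ(s)]$ converges, but $\liminf_{s\to\infty}|\cP\nabla_\ux\cC|>0$.
\end{itemize}
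\end{corollary}

\begin{proof}
In the coordinates \eqref{eq-coord}, we have $\partial_\tau\ux=-\xi_1^2m'(\tau)e_1$, where $e_1$ is the first basis vector of $\R^N$. Moreover, $(v,m(\tau))\to(v_*,0)$, and the Jacobi matrix of $(F_2,F_3,F_4)$ with respect to $v$ is invertible at $v_*$.

If $N=4$, then for large $n$ and $s\in[s_{n-1},s_n]$, it follows that
\[
\|D^{-1}\|^2\lesssim a^2\big(1+|m'(\tau)|^{-2}\big)\lesssim R_n^2\varrho^{-2n}\asymp s^{1+\alpha}.
\]
Since $\cC_*=\Phi_*>0$, this proves (i). For any $N$, the vector $e_1$ lies in the range of $D$, which is the range of $DD^T$. Hence, $|\cP\nabla_\ux\cC|\geq|x_1-y_1|/N$, and the right hand side has a nonzero limit.
\end{proof}

The closest earlier work known to us is that of Kranz, Gallon, Dereich and Jentzen \cite{KGDJ}. For activations definable in an o-minimal structure, they show that an orbit either converges to a critical point, or diverges while the cost tends to an asymptotic critical value. The latter notion provides small gradients along a sequence of points, and does not bound $G(s)$ at all large times. Convergence of the direction $\uZ(s)/|\uZ(s)|$ in the definable case is proved in \cite{DJK}. Divergence of the weights at bounded cost is well known \cite{GJL,flat}, and a one-dimensional example appears in \cite[Remark 1.2]{CM}. Non-vanishing gradients have been exhibited for discrete gradient descent on constructed objectives \cite{PB}, and observed in the training of networks with finite step size \cite{ZLSJ}. In our examples, they occur for the exact gradient flow of a network.

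All of our examples have $\cC_*>0$, and use activations built for the purpose. For $L\geq2$, the activation is not monotone, and all but one of the inputs are collinear. We do not determine the optimal exponents for smoothings of ReLU at these depths. We also leave open whether $G(s)\to0$ along every orbit for definable activations such as $\tanh$ or softplus, to which Theorem \ref{thm-upper} applies.

\end{document}
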